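# When is optimal covariance shrinkage possible for autocorrelated data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard shrinkage estimators of large covariance matrices are rotation equivariant. For i.i.d. Gaussian data they can match the best equivariant estimator designed with full knowledge of the population. Under autocorrelation this oracle no longer keeps the sample eigenvectors, so correcting the shrinkage intensity or the eigenvalues is in general not enough to reach it. We determine when it can be reached. For stationary Gaussian processes with well-conditioned spectral densities, and sample size proportional to the dimension $p$, the oracle is attainable at all lags if and only if the model has metric entropy $o(p^2)$ modulo rotations. We also show that the oracle (1) is attainable for orthogonal mixtures of sources with different, unknown spectra, (2) can beat all eigenvalue shrinkage by an unbounded factor, and (3) is out of reach of every estimator for general AR(1) processes, however weak the autocorrelation.

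## 1 Introduction and Motivation

When the number of observations $n$ is comparable to the dimension $p$, the sample covariance $S$ is a poor estimate of the covariance $C$. Linear shrinkage pulls it towards a multiple of the identity [LW04], and nonlinear shrinkage adjusts each eigenvalue separately [LP11, LW12]. Both follow Stein's principle [Ste86] that rotating the data should rotate the estimate.

For i.i.d. Gaussian data this principle leads to a complete theory. The best equivariant estimator keeps the eigenvectors of $S$. Its eigenvalues depend on the unknown population spectrum, yet under regularity conditions nonlinear shrinkage reaches the same accuracy from the data alone.

Less is known for time series. Sancetta [San08] estimated the linear shrinkage intensity under dependence, and Bartz and Müller [BM14] corrected the finite-sample bias of his estimator. Burda and Jarosz [BJ22] derived nonlinear shrinkage when all channels share one given autocorrelation function, and they raised the question of coupled space-time dependence. Liu, Aue and Paul [LAP15] found the limiting sample spectrum for simultaneously diagonalizable linear processes. Baron, Valigi and Rogers [BVR26] shrink the complex eigenvalues of lagged covariance matrices.

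These shrinkage methods all keep the eigenvectors of one sample matrix. Under autocorrelation, equivariance does not require this, because other lags also carry information on the eigenvectors of $C$. We therefore ask: for which time series models can the best equivariant estimator be matched without knowing the process?

We contribute (i) a necessary and sufficient condition, (ii) an estimator with a finite-sample oracle inequality, which succeeds whenever the condition holds, (iii) an identity between information and covariance estimation error, valid for every prior on well-conditioned matrices, and (iv) consequences for autoregressive and source mixing models.

## 2 The equivariant oracle for autocorrelated data

Let $x_t\in\mathbb R^p$ be a centered stationary Gaussian process. Its law is described by $\theta=(\Gamma(h))_{h\in\mathbb Z}$, where $\Gamma(h)=\mathbb E[x_{t+h}x_t^\top]$ and $C=\Gamma(0)$. Rotating the data by $U\in O(p)$ gives $U\theta=(U\Gamma(h)U^\top)_h$. A *model* is a sequence of rotation invariant sets $\Theta_p$ of such laws.

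We write $\|\cdot\|$ for the operator norm. For $p\times p$ matrices we put $\langle A,B\rangle=\operatorname{tr}(A^\top B)/p$ and $|A|^2=\langle A,A\rangle$.

**The oracle** An estimator $g$ is equivariant if $g(Ux_1,\dots,Ux_m)=Ug(x_1,\dots,x_m)U^\top$. The oracle risk is

$$R^\star_m(\theta,h):=\inf_{g\text{ equivariant}}\mathbb E_\theta|g(x_1,\dots,x_m)-\Gamma(h)|^2 .$$

The minimizer may depend on $\theta$. The infimum therefore covers linear and nonlinear shrinkage, prewhitening and all equivariant combinations of lagged matrices, each with ideal tuning. It is attained by the posterior mean under the Haar prior on the orbit $\{U\theta\}$. See [YXWB26] for equivariant estimation in the i.i.d. case, and [GR09] for the analogous oracle in compound decision theory.

We call the oracle *attainable at lag $h$* if, for all $0<\alpha<\beta$,

$$\limsup_{p\to\infty}\ \inf_{\hat\Gamma}\ \sup_{\theta\in\Theta_p}\Big(\mathbb E_\theta|\hat\Gamma(x_1,\dots,x_{\lfloor\beta p\rfloor})-\Gamma(h)|^2-R^\star_{\lfloor\alpha p\rfloor}(\theta,h)\Big)\le0, \tag{1}$$

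where $\hat\Gamma$ ranges over all estimators. In words, an arbitrarily small percentage of additional data makes up for not knowing the process.

**Orbit entropy** Define

$$\operatorname{dist}(\theta,\theta')^2:=\sum_h|\Gamma(h)-\Gamma'(h)|^2,\qquad \rho(\theta,\theta'):=\min_{U\in O(p)}\operatorname{dist}(\theta,U\theta').$$

Let $N_p(\delta)$ be the least number of cells of $\rho$-diameter at most $\delta$ that partition $\Theta_p$. Covering numbers modulo conjugation, at the scale $p^2$, are familiar from free probability [Jun07, Hay18].

**Orbit aggregation (OA) estimator** Fix such a partition and split $n=m+k$ with $k\ge2h$. In cell $j$, choose a law $\theta_j$ and an equivariant estimator $g_j$ whose risk at $\theta_j$ is within $\delta$ of the infimum of $R^\star_m(\cdot,h)$ over the cell.

Let $X$ contain the first $m$ observations. Let $V$ be the average of $x_{t+h}x_t^\top$ over the pairs within the last $k$ observations. With $Z$ standard Gaussian in $\mathbb R^{mp}$, set

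$$B_j:=g_j(X+\sqrt\delta Z),\qquad \hat\Gamma^{\rm OA}:=\frac{\sum_j\mathbb E_Z\big[B_j\,e^{-ukp|B_j-V|^2}\big]}{\sum_j\mathbb E_Z\big[e^{-ukp|B_j-V|^2}\big]} . \tag{2}$$

Exponential weighting [Cat04] and sample splitting for shrinkage [Lam16, Bar16] are established tools. The added noise handles a difficulty specific to our problem. Two processes in one cell can have almost disjoint typical samples, and $g_j$ need not be continuous. Weighting over the noise lets the held-out data select perturbations of $X$ on which $g_j$ works.

### 2.1 Theoretical results

**Assumption 1** (**A1**, bounded spectral density)**.** *There is a constant $M\ge1$ such that for all $p$ and $\theta\in\Theta_p$, the eigenvalues of $\sum_h\Gamma(h)e^{-ih\omega}$ lie in $[1/M,M]$ for almost every $\omega$.*

**Assumption 2** (**A2**, uniform decay)**.** *As $L\to\infty$, $\ \sup_p\sup_{\theta\in\Theta_p}\sum_{|h|\ge L}|\Gamma(h)|^2\to0$.*

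**Remarks on the assumptions** No rate of decay and no separability are required. By **A1**, $\|\Gamma(h)\|\le M$, and the covariance of any stretch of observations has spectrum in $[1/M,M]$. We let estimators take values in $\mathcal B=\{B:\|B\|\le M\}$, since projecting onto $\mathcal B$ preserves equivariance and cannot increase the loss. By **A2**,

$$\tau_b:=\sup_p\sup_{\theta\in\Theta_p}\sum_h\min(1,|h|/b)\,|\Gamma(h)|^2\longrightarrow0\qquad(b\to\infty).$$

**Theorem 1** (characterization)**.** *Under **A1** and **A2**, the following are equivalent.*

*(a) The oracle is attainable at every lag $h\ge0$.*

*(b) For every $\delta>0$, $\ \log N_p(\delta)=o(p^2)$.*

*If all processes in the model are time reversible, that is $\Gamma(h)=\Gamma(h)^\top$, these are also equivalent to:*

*(c) The oracle for the covariance matrix (lag 0) is attainable in the model and, for every $h\ge1$, in the model of filtered processes $y_t=x_t+\frac12x_{t-h}$.*

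Sufficiency of (b) follows from a finite-sample bound.

**Theorem 2** (oracle inequality)**.** *Assume **A1** and **A2**, let $0<\delta\le1/M$, and put*

$$\epsilon^2:=\frac{\log N_p(\delta)}{kp}+\frac{\delta n}{k}+\tau_k,\qquad u:=\min\Big(\epsilon,\frac1{32M^2}\Big).$$

*There is a constant $K$, depending only on $M$, such that for every $\theta\in\Theta_p$*

$$\mathbb E_\theta|\hat\Gamma^{\rm OA}-\Gamma(h)|^2\le R^\star_{n-k}(\theta,h)+K\epsilon .$$

Necessity rests on the following identity.

**Theorem 3** (information and covariance estimation)**.** *Let $\Sigma$ be a random symmetric $d\times d$ matrix with spectrum in $[1/M,M]$, and let $J$ be a further random variable. Given $(\Sigma,J)$, let $z_1,z_2,\dots$ be i.i.d. $\mathcal N(0,\Sigma)$. Write*

$$\hat\Sigma_t=\mathbb E[\Sigma\mid z_1,\dots,z_t],\qquad\hat\Sigma^J_t=\mathbb E[\Sigma\mid J,z_1,\dots,z_t],$$

*and let $P_t$ be the law of $z_{t+1}$ given $z_1,\dots,z_t$. Then for $T\le\beta d$,*

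$$\sum_{t<T}\mathbb E\,\mathrm{KL}\big(P_t\,\|\,\mathcal N(0,\hat\Sigma_t)\big)=o(d^2), \tag{3}$$

$$I(J;z_1,\dots,z_T)=\sum_{t<T}\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\hat\Sigma_t^J)\,\|\,\mathcal N(0,\hat\Sigma_t)\big)+o(d^2). \tag{4}$$

*For fixed $M$ and $\beta$, the error terms are uniform over all laws of $(\Sigma,J)$.*

All proofs are given in the supplemental material.

**Remarks on the theorems**

(i) Under (b), the additional data in eq. (1) are unnecessary at almost all sample sizes. Let $\delta$ and $k/p$ tend to zero slowly enough that $\epsilon\to0$ uniformly for $n\le\beta p$. Since $R_n^\star$ decreases in $n$, we have $\sum_n(R^\star_{n-k}-R^\star_n)\le kM^2$. So for each $\theta$, the OA risk is at most $R^\star_n+o(1)$ for all but $o(p)$ values of $n\le\beta p$.

(ii) The chain rule linking information to predictive risk is classical [HO97]. The content of eq. (3) is that the predictive law may be replaced by a single Gaussian, whatever the prior. This makes eq. (4) a covariance counterpart of the I-MMSE relation for additive noise [GSV05].

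(iii) Eq. (4) explains Theorem 1. Let $J$ label the orbit. The right-hand side is the advantage of the oracle, accumulated over sample sizes. The left-hand side eventually approaches the entropy of $J$. An entropy of order $p^2$ thus forces excess risk at some sample sizes.

## 3 Autoregressive models

The simulations in [BM14] use $x_t=Ax_{t-1}+\varepsilon_t$ with $A$ a multiple of the identity. We ask how far $A$ can be generalized.

Fix $\psi\in(0,1)$. Let $\mathrm{AR}(\psi,q_p)$ consist of the stationary Gaussian AR(1) processes such that

- $\|A\|\le\psi$, and the innovation covariance has spectrum in $[1/2,2]$;
- in some unknown orthonormal basis, the coordinates split into independent groups of size at most $q_p\le p$.

The case $q_p=p$ is the unrestricted AR(1) model.

**Theorem 4** (sharp boundary for the covariance)**.** *For every $\psi\in(0,1)$, the oracle for $C$ is attainable in $\mathrm{AR}(\psi,q_p)$ if and only if $q_p=o(p)$. More precisely:*

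*(i) Every model that satisfies **A1** and **A2** and splits in this way into groups of size $o(p)$ satisfies (b).*

*(ii) For $\gamma>0$ there are $c,K,\beta_0>0$, depending only on $\gamma$ and $\psi$, with the following property. Let $\beta\ge\beta_0$, $n=\lfloor\beta p\rfloor$, $q_p\ge\gamma p$, and let $p$ be large. For every estimator $\hat C$ based on $n$ observations, some $\theta\in\mathrm{AR}(\psi,q_p)$ has*

$$\mathbb E_\theta|\hat C-C|^2\ge c\,\frac pn,\qquad R^\star_{\lfloor n/2\rfloor}(\theta,0)\le K\Big(\frac pn\Big)^2 .$$

In the unrestricted model, no estimator comes even within a constant factor of the oracle, uniformly in $n/p$.

## 4 Source mixing models

EEG recordings, the application in [BM14], are commonly modeled as $x_t=Bs_t$ with independent stationary sources. Gaussian processes of this form are time reversible, so all three parts of Theorem 1 apply.

**Corollary 5.** *(i) If $B$ is orthogonal and unknown, and the source spectra are arbitrary subject to **A1** and **A2**, then (a), (b) and (c) hold.*

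*(ii) Fix $a\in(0,1/2]$. Let $B$ range over all $p\times p$ matrices with singular values in $[1-a,1+a]$. Let the sources be AR(1) with unit variance and arbitrary coefficients in $[-a,a]$. Then (a), (b) and (c) fail.*

The next result shows that the risk attained in case (i) can be far below that of eigenvalue shrinkage.

**Proposition 6** (autocorrelation can help)**.** *Let $p$ be even, $n\ge4p$ and $s=\sqrt{p/n}$. Mix orthogonally $p/2$ AR(1) sources with coefficient $1/2$ and variance $1+s$, and $p/2$ with coefficient $-1/2$ and variance $1-s$. Then, with absolute constants $c,K>0$,*

$$R^\star_n(\theta,0)\le K\Big(\frac pn\Big)^2,\qquad \mathbb E\min_{\hat C:\ \hat CS=S\hat C}|\hat C-C|^2\ge c\,\frac pn .$$

*For $n$ i.i.d. observations with the same covariance, every equivariant estimator has risk at least $cp/n$.*

The minimum includes the usual target of nonlinear shrinkage, which assigns to each sample eigenvector its true variance. Dependence is usually described as a loss of effective sample size. That describes the variance of $S$, but Proposition 6 shows that the estimation problem itself can become much easier.

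## 5 Discussion

For i.i.d. data an orbit is described by $p$ eigenvalues, while the sample contains of order $p^2$ numbers. Theorem 1 identifies this imbalance as the reason why optimal equivariant estimation is possible. The imbalance persists under heterogeneous autocorrelation if the lags share an eigenbasis or small invariant subspaces. It disappears once two lags can vary freely.

The results are limited to Gaussian processes with bounded spectral densities. The OA estimator involves exponentially many candidates and integrals over the orthogonal group, so it shows what is statistically possible and is not a fast procedure. Whether the oracle for orthogonal mixtures can be reached in polynomial time is left open.

---

# Supplemental Material

The positive constants $c,K$ may change from line to line. They depend only on $M$ unless stated otherwise. We call a covariance matrix *regular* if its spectrum lies in $[1/M,M]$. Two standard facts follow by diagonalization.

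**(G1)** For regular $\Sigma,\Sigma'$, the log-likelihood ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\Sigma')$ has mean and variance at most $K\|\Sigma-\Sigma'\|_F^2$ under $\mathcal N(0,\Sigma)$.

**(G2)** Let $x$ be centered Gaussian with regular covariance, and let $\zeta=x^\top Qx-\mathbb E\,x^\top Qx$. Then $\mathbb E\zeta^2\le2M^2\|Q\|_F^2$. If $\|Q\|\le1/(4M)$, then also $\log\mathbb Ee^{\zeta}\le2M^2\|Q\|_F^2$.

Consider a stretch $X$ of a process in the model and the following $k$ observations $X'$. At most $\min(h,k)$ pairs at lag $h$ cross the boundary. Hence (G1) gives

$$I(X;X')\le Kkp\,\tau_k. \tag{5}$$

## 1 Proof of Theorem 2

The following lemma transfers an estimator from one Gaussian law to a nearby one. It is used in both directions of Theorem 1.

**Lemma 7** (transfer)**.** *Let $X\in\mathbb R^{mp}$ and $X'=(x'_1,\dots,x'_k)\in\mathbb R^{kp}$ be centered Gaussian vectors with regular covariances, and let $\Sigma=\operatorname{Cov}(X)$. Let $V$ be the average of $x'_{t+h}x_t'^\top$ over a fixed set of at least $k/2$ indices $t$, and let $G=\mathbb EV$.*

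*Given measurable maps $g_1,\dots,g_N:\mathbb R^{mp}\to\mathcal B$, define $\hat G$ by eq. (2), with $0<\delta\le1/M$ and $0<u\le1/(32M^2)$. Then for every $j$ and every regular $\Sigma'$ with $\|\Sigma-\Sigma'\|_F^2\le\delta^2mp$,*

$$\mathbb E|\hat G-G|^2\le\mathbb E_{Y\sim\mathcal N(0,\Sigma')}|g_j(Y)-G|^2+Ku+\frac{\log N+2M\delta mp+I(X;X')}{ukp}.$$

*The estimator does not depend on $\Sigma$, $\Sigma'$ or $G$. It is equivariant if all $g_j$ are.*

*Proof.* The last two statements are clear from eq. (2).

**A comparison measure** Put $w=ukp$ and $\Psi=(\Sigma'-\delta I)^{1/2}\Sigma^{-1/2}$. Given $X$, define two laws on pairs $(i,y)$:

- under $\pi$, the index $i$ is uniform and $y\sim\mathcal N(X,\delta I)$ independently;
- under $\nu$, we have $i=j$ and $y\sim\mathcal N(\Psi X,\delta I)$.

Write $B=g_i(y)$. After averaging over $X$, the law of $y$ under $\nu$ is exactly $\mathcal N(0,\Sigma')$. So $\mathbb E\,\nu|B-G|^2$ is the first term of the claimed bound. Moreover,

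$$\mathbb E\,\mathrm{KL}(\nu\|\pi)=\log N+\frac{\|(\Sigma'-\delta I)^{1/2}-\Sigma^{1/2}\|_F^2}{2\delta}\le\log N+2M\delta mp .$$

Here we used $\|A^{1/2}-\Sigma^{1/2}\|_F\le\sqrt M\|A-\Sigma\|_F$ for $A\succeq0$, and $\|\Sigma'-\delta I-\Sigma\|_F\le2\delta\sqrt{mp}$.

**The variational inequality** We have $\hat G=\hat\pi B$ for the measure $\hat\pi\propto e^{-w|B-V|^2}\pi$. This measure minimizes $\mu\mapsto\mu|B-V|^2+\mathrm{KL}(\mu\|\pi)/w$. Put $\xi=V-G$, compare $\hat\pi$ with $\nu$, and expand the squares:

$$\hat\pi|B-G|^2\le\nu|B-G|^2+\frac{\mathrm{KL}(\nu\|\pi)}w+\Big[2\langle\hat\pi B-\nu B,\xi\rangle-\frac{\mathrm{KL}(\hat\pi\|\pi)}w\Big].$$

By the Donsker–Varadhan inequality, the bracket is at most $\Phi/w$, where $\Phi(X,X')=\log\pi\, e^{2w\langle B-\nu B,\xi\rangle}$. A second application, as in [XR17], gives

$$\mathbb E\Phi\le I(X;X')+\log\tilde{\mathbb E}e^\Phi,$$

where $X$ and $X'$ are independent under $\tilde{\mathbb E}$.

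For fixed $D$ with $\|D\|\le2M$, the variable $2w\langle D,V\rangle$ is a quadratic form in $X'$ with $\|Q\|\le8Mu\le1/(4M)$. Thus $\|Q\|_F^2\le64M^2u^2kp$, and (G2) gives $\log\tilde{\mathbb E}e^\Phi\le Ku^2kp$. Finally, $|\hat G-G|^2\le\hat\pi|B-G|^2$ by Jensen's inequality. □

*Proof of Theorem 2.* If $\epsilon>1/(32M^2)$ the claim is trivial, since the loss is at most $4M^2$. Otherwise $u=\epsilon$. Let $\theta$ lie in cell $j$, and choose $U$ with $\operatorname{dist}(\theta,U\theta_j)\le\delta$. The covariances $\Sigma$ and $\Sigma'$ of $m$ observations under $\theta$ and $U\theta_j$ satisfy $\|\Sigma-\Sigma'\|_F^2\le\delta^2mp$.

By equivariance, $g_j$ has the same risk at $U\theta_j$ as at $\theta_j$. This risk is at most $R^\star_m(\theta,h)+\delta$. Replacing the target by the autocovariance of $\theta$ adds at most $4M\delta$. Now apply Lemma 7 and eq. (5), and note that $\delta\le\epsilon$. □

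## 2 Proof of Theorem 3

Fix an integer $r\ge2$. Write $\mathbb E_t$ for conditional expectation given $z_1,\dots,z_t$.

**The predictive law is almost stable under convolution** Let $H_t$ be the conditional differential entropy of $z_{t+1}$ given $z_1,\dots,z_t$. By exchangeability, $H_t$ is nonincreasing. It lies between $\frac d2\log(2\pi e/M)$ and $\frac d2\log(2\pi eM)$.

Let $a_t$ be the KL divergence of the conditional law of $(z_{t+1},\dots,z_{t+r})$ from $P_t^{\otimes r}$. Then $\mathbb Ea_t=\sum_{i<r}(H_t-H_{t+i})$. Telescoping gives

$$\sum_t\mathbb Ea_t\le r^2d\log M. \tag{6}$$

We now use the invariance of Gaussians under normalized sums, in the spirit of [GN14]. Under the true conditional law, $r^{-1/2}(z_{t+1}+\dots+z_{t+r})$ has law $P_t$. Under $P_t^{\otimes r}$, its law $Q_t$ is the mixture of the laws $\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma$ is the average of $r$ independent posterior draws of $\Sigma$. By data processing,

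$$\mathrm{KL}(P_t\|Q_t)\le a_t. \tag{7}$$

**Centered posterior draws are almost orthogonal** This step is a version of the pinning argument of [Mon08]. Let $\Delta=\Sigma-\hat\Sigma_t$, and let $\mathcal K$ be its conditional covariance operator on symmetric matrices with the Frobenius inner product. For independent posterior copies $\Delta_1,\Delta_2$, put

$$v_t:=\mathbb E_t(\operatorname{tr}\Delta_1\Delta_2)^2=\|\mathcal K\|_{HS}^2 .$$

The matrix $Y=z_{t+1}z_{t+1}^\top-\hat\Sigma_t$ has mean $\Delta$ given $\Sigma$ and the past. Therefore

$$v_t=\mathbb E_t\operatorname{tr}(\Delta\,\mathcal KY)=\mathbb E_t\operatorname{tr}\big((\hat\Sigma_{t+1}-\hat\Sigma_t)\,\mathcal KY\big).$$

By (G2), the conditional covariance operator of $Y$ has norm at most $\|\mathcal K\|+2M^2\le3M^2d$. Hence $\mathbb E_t\|\mathcal KY\|_F^2\le3M^2d\,v_t$. The Cauchy–Schwarz inequality yields $v_t\le3M^2d\,\mathbb E_t\|\hat\Sigma_{t+1}-\hat\Sigma_t\|_F^2$. Summing the martingale increments gives

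$$\sum_t\mathbb Ev_t\le3M^4d^2. \tag{8}$$

**Proof of eq. (3)** Call $t$ good if $a_t\le\sqrt{\log d}$ and $v_t\le d^{3/2}$. By eqs. (6) and (8), the expected number of other times is $o(d)$. Each of them contributes at most $Kd$ to eq. (3), by convexity and (G1).

Fix a good time and write $P=P_t$, $Q=Q_t$ and $\gamma=\mathcal N(0,\hat\Sigma_t)$. We identify these laws with their densities. By Chebyshev's inequality, with probability at least $1-r^4d^{-1/2}$ the $r$ posterior draws satisfy $|\operatorname{tr}\Delta_i\Delta_j|\le d/r$ for all $i\ne j$. In that case

$$\|\bar\Sigma-\hat\Sigma_t\|_F^2\le2M^2d/r .$$

By (G1), the log-likelihood ratio $\ell$ of $\mathcal N(0,\bar\Sigma)$ to $\gamma$ then has mean and variance at most $\eta d$, where $\eta=K/r$.

Let $\mathcal A=\{Q/\gamma>e^{3\eta d}\}$, so that $\gamma(\mathcal A)\le e^{-3\eta d}$. For $\bar\Sigma$ as above, splitting according to whether $\ell>2\eta d$ gives

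$$\mathcal N(0,\bar\Sigma)(\mathcal A)\le\frac1{\eta d}+e^{2\eta d}\gamma(\mathcal A)\le\frac1{\eta d}+e^{-\eta d}.$$

Thus $Q(\mathcal A)=O(d^{-1/2})$ for fixed $r$. By eq. (7) and data processing,

$$P(\mathcal A)\le\frac{\sqrt{\log d}+\log2}{\log(1/Q(\mathcal A))}=o(1).$$

Everywhere $\log(Q/\gamma)(z)\le d\log M+M\|z\|^2/2$, and the right side has $L^2(P)$ norm at most $Kd$. Consequently

$$\mathrm{KL}(P\|\gamma)=\mathrm{KL}(P\|Q)+\mathbb E_P\log\frac Q\gamma\le\sqrt{\log d}+3\eta d+Kd\sqrt{P(\mathcal A)} .$$

The sum in eq. (3) is therefore at most $(K\beta/r+o(1))d^2$, uniformly in the prior. Since $r$ is arbitrary, eq. (3) follows.

**Proof of eq. (4)** The law $P_t$ is centered with covariance $\hat\Sigma_t$, so

$$H_t=\tfrac12\mathbb E\log\det(2\pi e\hat\Sigma_t)-\mathbb E\,\mathrm{KL}\big(P_t\|\mathcal N(0,\hat\Sigma_t)\big).$$

The same formula holds for the entropies $H_t^J$ conditioned also on $J$. Apply eq. (3) to the prior and to each conditional prior given $J$:

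$$I(J;z_1,\dots,z_T)=\sum_{t<T}(H_t-H_t^J)=\frac12\sum_{t<T}\mathbb E\log\frac{\det\hat\Sigma_t}{\det\hat\Sigma^J_t}+o(d^2).$$

This is eq. (4), because $\mathbb E\operatorname{tr}(\hat\Sigma_t^{-1}\hat\Sigma_t^J)=d$. □

## 3 Proof of Theorem 1

**(b) implies (a)** Apply Theorem 2 with $m=\lfloor\alpha p\rfloor$ and $n=\lfloor\beta p\rfloor$. Let $p\to\infty$ and then $\delta\to0$.

**(a) implies (b)** Suppose (b) fails. Taking maximal separated sets, we find $\delta,\kappa>0$ and, along a subsequence of $p$, laws $\theta_1,\dots,\theta_N\in\Theta_p$ with

$$\log N\ge\kappa p^2,\qquad\rho(\theta_i,\theta_j)>\delta\quad(i\ne j).$$

Let $\theta=U\theta_J$, with $J$ uniform and $U$ Haar distributed and independent of $J$.

We introduce *blocked data*. Given $\theta$, these consist of independent stretches $z_1,z_2,\dots\in\mathbb R^{bp}$ of the process, each of length $b$. For a multiple $m$ of $b$, the covariances of $m$ blocked and of $m$ stationary observations are both regular. At most $m\min(1,|h|/b)$ pairs at lag $h$ lie in different blocks. Hence

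$$\|\Sigma_{\rm blocked}-\Sigma_{\rm stationary}\|_F^2\le mp\,\tau_b. \tag{9}$$

*Step 1: the blocked data reveal $J$.* Choose $L_0$ with $\tau_{L_0}\le\delta^2/32$, and let $b\ge2L_0$. From $T$ blocks, estimate $\Gamma(h)$ by the within-block sample autocovariance for $|h|<L_0$, and by zero otherwise. Applying (G2) to each entry shows that the resulting sequence $\hat\theta$ satisfies

$$\mathbb E\operatorname{dist}(\hat\theta,\theta)^2\le\frac{KL_0p}{bT}+\frac{\delta^2}{32}.$$

Take $T=\lceil\beta p/b\rceil$, where $\beta\ge1$ is large enough to make this at most $\delta^2/16$. Note that $\beta$ does not depend on $b$. With probability at least $3/4$ we have $\operatorname{dist}(\hat\theta,\theta)<\delta/2$, and then $\hat\theta$ determines $J$. Fano's inequality gives, for large $p$,

$$I(J;z_1,\dots,z_T)\ge\kappa p^2/2 .$$

*Step 2: knowing $J$ improves estimation.* Let $r_h(t)$ be the Bayes risk for $\Gamma(h)$ given $t$ blocks, and let $r^J_h(t)$ be the Bayes risk when $J$ is also given. Both are nonincreasing in $t$ and at most $\mathbb E|\Gamma(h)|^2\le M^2$. Their difference is the mean squared distance between the two posterior means. Put

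$$\mathrm{gap}_h:=\frac1T\sum_{t<T}\big(r_h(t)-r_h^J(t)\big).$$

The covariance of one block contains each $\Gamma(\pm h)$ at most $b$ times. For fixed $b$, Theorem 3 with $d=bp$ and (G1) give

$$\frac{\kappa p^2}2\le K\sum_{t<T}\mathbb E\|\hat\Sigma^J_t-\hat\Sigma_t\|_F^2+o(p^2)\le K\beta p^2\sum_{h=0}^{b-1}\mathrm{gap}_h+o(p^2).$$

Also $\sum_{h\ge L}\mathrm{gap}_h\le\tau_L$. Hence there are $\kappa'>0$ and $L\ge L_0$, both independent of $b$, such that

$$\liminf_p\sum_{h<L}\mathrm{gap}_h\ge\kappa'\qquad\text{for every }b\ge2L. \tag{10}$$

*Step 3: attainability makes the gaps small.* Fix small $\varepsilon,u>0$. Put $\delta_b=\sqrt{\tau_b}+1/b$, with $b\ge2L$ large enough that $\delta_b\le1/M$. Let $s=\lceil\varepsilon p/b\rceil$ and $k=bs$. For $h<L$ and $1\le t<T$, put $m=bt$. Write

$$e:=K\Big(u+\frac{\beta\delta_b}{u\varepsilon}\Big).$$

We make three comparisons. Their $o(1)$ terms are uniform in $t$.

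1. Given $J=j$, the posterior mean of $\Gamma(h)$ from $t$ blocks is equivariant. Its risk is thus constant on the orbit of $\theta_j$. Apply Lemma 7 to this rule, with $N=1$, noise level $\delta_b$, stationary data from $\theta_j$, and $\Sigma'$ the blocked covariance. The result is an equivariant rule for $m+k$ stationary observations. By eqs. (5) and (9), averaging over $j$ gives
$$\mathbb E R^\star_{m+k}(\theta_J,h)\le r^J_h(t)+e+o(1).$$

2. By (a), there is one estimator $g$ for $m+2k$ stationary observations whose risk is at most $R^\star_{m+k}(\theta,h)+o(1)$ for all $\theta\in\Theta_p$. To get uniformity in $t$, apply eq. (1) on a finite grid of ratios with spacing $\varepsilon/4$, and use monotonicity in both sample sizes.

3. Apply Lemma 7 to $g$, now with blocked data and with $\Sigma'$ the stationary covariance. Form $V$ from the within-block pairs of $s$ further blocks. Given $\theta$, these blocks are independent of the earlier ones. The resulting estimator uses $t+3s$ blocks and does not use $J$. At every $\theta$, its risk exceeds that of $g$ by at most $e$.

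Since $R^\star$ is constant on orbits, the three comparisons give

$$r_h(t+3s)\le r^J_h(t)+2e+o(1).$$

By telescoping, $\sum_{t<T}(r_h(t)-r_h(t+3s))\le3sM^2$. The single term $t=0$ is negligible, so

$$\limsup_p\mathrm{gap}_h\le3\varepsilon M^2+2e. \tag{11}$$

Choose $\varepsilon$ and $u$ small, and then $b$ large. The right side becomes smaller than $\kappa'/L$, which contradicts eq. (10).

**(b) implies (c)** The filter multiplies the spectral density by a scalar function with values in $[1/4,9/4]$. It commutes with rotations and is $9/4$-Lipschitz for $\operatorname{dist}$. Each new autocovariance is a fixed combination of three old ones. So each filtered model satisfies **A1**, **A2** and (b), and hence (a).

**(c) implies (b)** Steps 1 and 2 are unchanged, and Step 3 applies at lag 0. For $1\le h<L$, we repeat Step 3 with the target

$$G_h=\operatorname{Cov}(y_t)=\tfrac54\Gamma(0)+\Gamma(h),$$

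where reversibility has been used. We apply Lemma 7 with $9M$ in place of $M$ and noise level $2\delta_b$, taking $b$ large enough. The three comparisons change as follows.

1. From $y_1,\dots,y_m$ compute $\tilde x_t=y_t-\frac12\tilde x_{t-h}$, with $\tilde x_t=0$ for $t\le0$. The covariance of $\tilde x$ has spectrum in $[1/(9M),9M]$. The difference $\tilde x-x$ is a linear function of $x_{1-h},\dots,x_0$. So the two covariances differ by a matrix of rank at most $2hp$, whose squared Frobenius norm is at most $Khp$. Except for boundedly many $t$, Lemma 7 therefore applies with $X=\tilde x$ and with $V$ the sample covariance of the next $k$ values of $y$.

2. From $m+2k$ stationary observations of $x$ we obtain $m+2k-h$ observations of $y$. We apply the estimator provided by (c) to these.

3. For $X'$ we take the filtered values that can be computed within the $s$ further blocks. There are at least $k/2$ of them, and $V$ is their sample covariance.

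This proves eq. (11), with other constants, for the gap of the target $G_h$. Posterior means are linear in the target, so $\mathrm{gap}_h\le2\,\mathrm{gap}(G_h)+4\,\mathrm{gap}_0$. Again eq. (10) is contradicted. □

## 4 Proof of Theorem 4

The model $\mathrm{AR}(\psi,q_p)$ satisfies **A1** with $M$ depending on $\psi$. It satisfies **A2** because $\Gamma(h)=A^hC$ for $h\ge0$. The stated equivalence follows from (i), Theorem 1, and (ii) with $\beta$ large.

**Small groups** Choose $L$ with $\tau_L\le\delta^2/16$. After a rotation, all $\Gamma(h)$ are block diagonal, with one of at most $2^p$ block patterns. For each pattern, $(\Gamma(h))_{|h|<L}$ lies in a ball of radius $M$ in a Euclidean space of dimension at most $2Lpq_p$. Covering this ball by balls of radius $\delta/4$ yields cells of diameter at most $\delta$. Hence

$$\log N_p(\delta)\le p\log2+2Lpq_p\log(1+8M/\delta)=o(p^2).$$

**A lag-one matrix that fixes the rotation** Constants may now depend on $\gamma$ and $\psi$. We write $[A,B]=AB-BA$.

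Kassabov [Kas07] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs have a uniform spectral gap. The gap passes to every orthogonal representation, on the complement of its invariant vectors. We apply this to the action by conjugation on $\ell\times\ell$ matrices. There is an absolute constant $r$ and, for every $\ell$, permutation matrices $P_3,\dots,P_r$ such that

$$\|B-\bar B\|_F\le K\sum_j\|[B,P_j]\|_F\qquad\text{for all }B. \tag{12}$$

Here $\bar B$ is the average of $B$ over all conjugations by permutations. It is a linear combination of $I$ and $\mathbf 1\mathbf 1^\top/\ell$.

Put $\ell=\lfloor q_p/r\rfloor$. Split $\mathbb R^p$ into blocks $1,\dots,r$ of size $\ell$ and a remainder. Let $D$ equal $iI$ on block $i$ and $0$ on the remainder. Let $\Omega$ be antisymmetric, with

$$\Omega_{i,i+1}=I\quad(1\le i<r),\qquad\Omega_{1j}=P_j\quad(3\le j\le r),$$

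and all other blocks on or above the diagonal zero. Put $\Lambda=D+\Omega$, so that $\|\Lambda\|\le K$.

We claim that for $O\in O(p)$ and every $W$ supported on block 1 with $\|W\|\le1$,

$$\|[O,W]\|_F\le K(\omega+1),\qquad\text{where }\omega:=\|O\Lambda O^\top-\Lambda\|_F. \tag{13}$$

Taking symmetric and antisymmetric parts gives $\|[O,D]\|_F\le\omega$ and $\|[O,\Omega]\|_F\le\omega$. By the first bound, the off-diagonal blocks of $O$ have total Frobenius norm at most $\omega$. The second bound then shows that the diagonal blocks satisfy

$$\|O_i-O_{i+1}\|_F\le K\omega,\qquad\|O_1P_j-P_jO_j\|_F\le K\omega .$$

So $\|[O_1,P_j]\|_F\le K\omega$, and eq. (12) gives $\|O_1-\bar O_1\|_F\le K\omega$. Since $\|\bar O_1\|\le1$, the matrix $\bar O_1$ is a multiple of $I$ plus a matrix of rank at most one and norm at most 2. This proves eq. (13).

**The processes** Let $a=\psi/(4\|\Lambda\|)$ and $0<s\le1/4$. For symmetric $W$ as above, let $\theta_W$ be the AR(1) process with

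$$\Gamma(0)=I+sW,\qquad\Gamma(1)=a\Lambda .$$

Its coefficient $A=\Gamma(1)\Gamma(0)^{-1}$ has norm at most $\psi/3$. Its innovation covariance $\Gamma(0)-\Gamma(1)\Gamma(0)^{-1}\Gamma(1)^\top$ has spectrum in $[2/3,5/4]$. It has one group of size $r\ell\le q_p$, and all other groups are singletons. So $\theta_W\in\mathrm{AR}(\psi,q_p)$. From $\Gamma(h)=A^{h-1}\Gamma(1)$ we also get $\operatorname{dist}(\theta_W,\theta_0)\le Ks$.

**Upper bound for the oracle** Suppose $m$ observations come from $U\theta_W$. Their lag-one sample autocovariance $V$ satisfies $\mathbb E|V-aU\Lambda U^\top|^2\le Kp/m$, by (G2).

Let $\hat U\in O(p)$ be a measurable minimizer of $|V-a\hat U\Lambda\hat U^\top|$, and estimate $C$ by $I+s\hat UW\hat U^\top$. For $O=U^\top\hat U$, the triangle inequality gives $a|O\Lambda O^\top-\Lambda|\le2|V-aU\Lambda U^\top|$. By eq. (13), the risk is at most $Ks^2(p/m+1/p)$ for every $U$. Averaging the estimator over the group makes it equivariant and preserves this bound. Thus

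$$R^\star_m(\theta_W,0)\le Ks^2(p/m+1/p). \tag{14}$$

**Lower bound for all estimators** For large $\ell$, at least half of the symmetric $\ell\times\ell$ matrices with entries $\pm1/(3\sqrt\ell)$ have norm at most 1. A greedy packing in Hamming distance selects $e^{c\ell^2}$ of them with pairwise $|W-W'|\ge c$. Here we use $\ell\ge cp$.

By (G1), the KL divergence between $n$ observations of $\theta_W$ and of $\theta_0$ is at most $Knps^2$. Take $s^2=c'p/n$ with $c'$ small. By Fano's inequality, every estimator has risk at least $cs^2$ at one of these $\theta_W$. Together with eq. (14) for $m=\lfloor n/2\rfloor$, this proves (ii). □

## 5 Proofs for source mixing models

*Proof of Corollary 5.* Part (i) follows from Theorem 4(i) with groups of size one, and Theorem 1.

For (ii), constants may depend on $a$. Let $W_0,W_1$ be independent GOE matrices with off-diagonal variance $a^2/(36p)$. For large $p$, both have norm at most $a/2$ with probability at least $1/2$. On this event put $\Gamma(0)=I+W_0$ and $\Gamma(1)=W_1$, and diagonalize

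$$\Gamma(0)^{-1/2}\Gamma(1)\Gamma(0)^{-1/2}=O\operatorname{diag}(\psi_i)O^\top.$$

Then $|\psi_i|\le a$. The mixing matrix $B=\Gamma(0)^{1/2}O$, with source coefficients $\psi_i$, realizes the pair $(\Gamma(0),\Gamma(1))$ within the model.

Bounding the Gaussian density by its maximum shows that the pair falls into any given ball of radius $2\delta$ with probability at most $(K\delta)^{p(p+1)}$. The matrix exponential is a 1-Lipschitz map from the antisymmetric matrices of norm at most $\pi$ onto $SO(p)$. So the orbit of any pair in the model is covered by $(K/\delta)^{p(p-1)/2}$ balls of radius $\delta$.

Hence the pairs coming from one cell of $\rho$-diameter $\delta$ lie in a set of probability at most

$$(K/\delta)^{p(p-1)/2}(K\delta)^{p(p+1)},$$

which is at most $e^{-p^2}$ for small $\delta$. Thus $N_p(\delta)\ge e^{p^2}/2$, and Theorem 1 applies. □

*Proof of Proposition 6.* Assumption **A1** holds with an absolute constant $M$. Let $D=B\operatorname{diag}(I,-I)B^\top$. Then

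$$C=I+sD,\qquad\Gamma(1)=\tfrac12(D+sI).$$

Let $V$ be the lag-one sample autocovariance. The estimator $I+s(2V-sI)$ is equivariant and has error $2s(V-\Gamma(1))$. By (G2), its risk is at most $Ks^2p/n=K(p/n)^2$.

For the lower bound, let $\ell$ be the minimum of $|\hat C-C|^2/s^2$ over matrices $\hat C$ that commute with $S$. The choice $\hat C=I$ shows that $\ell\le1$. For every such $\hat C$ we have $s[S,D]=[S-I,\,C-\hat C]$. Therefore

$$|[S,D]|^2\le4\|S-I\|^2\,\ell .$$

In the source basis, each of the $p^2/4$ entries of $S$ linking the two halves has variance at least $1/(M^2n)$. So $\mathbb E|[S,D]|^2\ge cp/n$.

By (G2) and a $1/4$-net of the unit sphere, $\|S-C\|\le K\big(\sqrt{(p+x)/n}+(p+x)/n\big)$ with probability at least $1-2e^{-x}$. Hence $\mathbb E\|S-I\|^4\le K(p/n)^2$. The Cauchy–Schwarz inequality now gives $\mathbb E\ell\ge\mathbb E\ell^2\ge c$.

The same argument applies to i.i.d. data with covariance $C$. There, the best equivariant estimator is the Haar posterior mean, which is an equivariant function of $S$. It is unchanged by sign flips of the eigenvectors of $S$, so it commutes with $S$. Its risk is therefore at least $cp/n$. □
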